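# On the Number of Signal Dimensions Needed for Distributed Hypothesis Testing over Peak-Limited AWGN Channels

Claude

*Autonomous unpublished manuscript*

**Abstract:** In distributed hypothesis testing (DHT) over noiseless links, one real statistic per node gives the same error exponent as the full empirical distributions. This paper asks how many real dimensions a node needs to keep that exponent over a Gaussian channel with bounded peak amplitude $A$. Two settings are considered. (i) For a fixed test that involves at least two nodes, the answer is two. An explicit spiral code is lossless at finite $A$, whereas the best one-dimensional code loses $e^{-\Theta(A)}$. (ii) If the decision center may choose the balance between the two errors after the transmission, the answer is three. The optimal losses in one and two dimensions are then $\Theta(A^{-2})$ and $e^{-\Theta(A)}$. Achievability in (ii) holds on every closed interval of operating points that avoids a finite set, and on the whole trade-off curve for binary or conditionally independent observations. All codes are type-based, and all converses hold for arbitrary encoders.

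**Keywords:** hypothesis testing; distributed system; error exponent; peak power; metric embedding

## 1. Introduction

In distributed hypothesis testing (DHT), several nodes observe different components of a random source and report to a decision center. Tong, Xu, and Huang [1] studied the type-based setting, where each report depends only on the local empirical distribution. Over noiseless links, they showed that one empirical mean per node attains the exponent $E^*$ of a center that knows all the local types. For additive white Gaussian noise (AWGN) channels, they gave a code that is also one-dimensional and that reaches $E^*$ once the average power is large enough. This code sends atypical types with amplitudes that grow faster than any power of the sample size.

A physical transmitter has bounded peak power, which suggests a question between the two models of [1]. *With bounded peak power, how many real dimensions does a node need for the channel noise to cost nothing in the exponent?* The difficulty is that such a transmitter can protect only a bounded number of messages with a given exponent, while its statistic takes more and more values as the sample grows.

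The contributions are summarized in Table 1. Section 4 treats a fixed operating point, such as the Bayesian test of [1]. One dimension does not suffice at any finite amplitude, but two dimensions do. Each node sends its local decision and places its confidence on a hyperbolic spiral.

Section 5 treats encoders that must serve an interval of operating points, as happens when the false-alarm level is set after the data have been sent. Here three dimensions are needed. The sharp loss in two dimensions comes from a geometric result: the least possible diameter of $N$ points in the plane with $\|x_i-x_l\|^2\ge|i-l|$ is of order $\sqrt N\log N$.

**Table 1.** Optimal loss in the exponents at large peak amplitude $A$, under the conditions of Theorems 1 and 2.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| One operating point | $e^{-\Theta(A)}$ | $0$ | $0$ |
| An interval of operating points | $\Theta(A^{-2})$ | $e^{-\Theta(A)}$ | $0$ |

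## 2. Problem Formulations

Under hypothesis $\mathsf H_i$, $i=0,1$, there are $n$ i.i.d. samples from a distribution $P^{(i)}$ on a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$. Node $k$ observes the $k$-th components $X_k^n$, whose type is $\hat P_k$. We assume that both distributions are strictly positive and, as in [1], that their marginals differ at every node.

Let $\mathcal P_k$ be the simplex on $\mathcal X_k$, and let $\mathcal M\triangleq\prod_k\mathcal P_k$. We write $\langle f_k,a_k\rangle\triangleq\sum_xf_k(x)a_k(x)$, and $\langle f,a\rangle\triangleq\sum_k\langle f_k,a_k\rangle$ for tuples. Gradients are taken within $\mathcal M$ and are represented by tuples of zero-sum functions. The norm $\|\cdot\|$ is Euclidean, and $\kappa\triangleq1/(2K)$. Positive constants $c,C$ may depend on the hypotheses and the operating points, but not on $n$ or $A$.

### 2.1. The Noiseless Benchmark

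For $a\in\mathcal M$, define
$$D_i^*(a)\triangleq\min\{D(Q\|P^{(i)}):Q\text{ has marginals }a_1,\dots,a_K\}.$$

**Definition 1.** *For $\lambda\in[0,1]$, let $R^\lambda$ minimize $(1-\lambda)D_0^*+\lambda D_1^*$ over $\mathcal M$. The exponents and features at the operating point $\lambda$ are*
$$E_i(\lambda)\triangleq D_i^*(R^\lambda),\qquad f^\lambda\triangleq\nabla(D_0^*-D_1^*)(R^\lambda).$$

**Lemma 1.** *The functions $D_i^*$ are analytic in the interior of $\mathcal M$. The minimizer $R^\lambda$ is unique and interior, $R^\lambda$ and $f^\lambda$ are analytic on $[0,1]$, and*
$$\nabla D_0^*(R^\lambda)=\lambda f^\lambda,\qquad\nabla D_1^*(R^\lambda)=-(1-\lambda)f^\lambda,\qquad\langle f^\lambda,\dot R^\lambda\rangle>0,\tag{1}$$
*where the dot denotes the derivative in $\lambda$. Moreover, for all $a\in\mathcal M$ and $i=0,1$,*
$$D_i^*(a)\ge E_i(\lambda)+\langle\nabla D_i^*(R^\lambda),a-R^\lambda\rangle+\kappa\sum_k\|a_k-R_k^\lambda\|_1^2.\tag{2}$$

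**Proof.** See Appendix A. □

The pairs $(E_0(\lambda),E_1(\lambda))$ form the noiseless zero-rate trade-off curve [2,3]. By (1), $E_0$ increases from zero and $E_1$ decreases to zero, so they agree at a unique $\lambda^*\in(0,1)$. Their common value is $E^*=\min_a\max_iD_i^*(a)$, and $f^{\lambda^*}$ is the optimal feature of [1], up to scaling and additive constants.

### 2.2. Hypothesis Testing over Peak-Limited AWGN Channels

Node $k$ uses an arbitrary map $\varphi_{k,n}:\mathcal X_k^n\to\mathbb R^d$ with $\|\varphi_{k,n}\|\le A$ everywhere. The center receives
$$Y_k=\varphi_{k,n}(X_k^n)+Z_k/\sqrt n,\qquad Z_k\sim\mathcal N(0,I_d),$$
where the noises are independent of each other and of the data.

This is a rescaled form of the AWGN model of [1], with $n/\mu$ channel uses, power $p$, noise variance $\sigma^2$, and $A^2=p/(\mu\sigma^2)$. We require in addition that the codewords lie in a $d$-dimensional subspace and that each of them meets the power constraint.

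**Definition 2.** *A sequence of encoders has loss at most $\delta$ on $\Lambda\subset(0,1)$ if, for each $\lambda\in\Lambda$, there are decision rules with*
$$\liminf_{n\to\infty}-\frac1n\log\mathbb P_n(\hat{\mathsf H}\ne\mathsf H_i\mid\mathsf H_i)\ge E_i(\lambda)-\delta,\qquad i=0,1.$$
*The infimum of such $\delta$ over all encoders is denoted by $L_d(A,\Lambda)$.*

The decision rules may depend on $\lambda$, but the encoders may not. In particular, the optimal Bayesian error exponent is $E^*-L_d(A,\{\lambda^*\})$.

## 3. Related Works

The noiseless zero-rate trade-off is due to Han and Kobayashi [2]. Watanabe [3] attained it with additive statistics for two nodes, and [1] treated the Bayesian point for $K$ nodes. Xu and Huang [4] studied a constant number of noiseless bits. Our passage from arbitrary encoders to functions of the type uses the blowing-up argument of Shalaby and Papamarcou [5].

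For noisy links, exponent trade-offs were studied in [6,7]. Recent work determines when a discrete channel with sublinear resources preserves the noiseless Stein exponent [8,9]. At that end of the trade-off, one bit per node is enough. Ling and Scarlett [10] relay a decision together with a confidence level, using signals whose dimension grows with the number of levels. To our knowledge, the dimension needed to preserve the exponents at an interior operating point has not been determined before.

Spirals and digit-splitting maps are classical tools for sending analog values with small mean-square error [11–13]. Our geometric lemmas also have predecessors. Balka and Keleti [14] showed that a compact space of upper box dimension below $d$ is a Lipschitz image of a subset of $[0,1]^d$. We borrow their ordering of a tree of nets, and obtain a bound that is also sharp at the critical dimension. The nonexistence of a bounded map $g:[0,1]\to\mathbb R^2$ with $\|g(s)-g(t)\|^2\ge|s-t|$ follows from Whitney's extension theorem and Bates's form of Sard's theorem [15]. See [16] for a related link between embeddings and critical values. Lemma 5 is a sharp finite version of this nonexistence statement.

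## 4. Hypothesis Testing at a Fixed Operating Point

In this section, $\lambda\in(0,1)$ is fixed and is often omitted from superscripts. Let $w\triangleq\max_k(\max f_k-\min f_k)$, which is positive by (1).

**Theorem 1.** *If $A^2\ge27\max\{4w,Kw^2\}$, then $L_2(A,\{\lambda\})=0$, and a type-based code attains this value. If at least two of the features $f_k$ are nonzero, then for all $A>0$,*
$$ce^{-CA}\le L_1(A,\{\lambda\})\le2\sinh^{-2}\!\Big(\frac{2A}{w\sqrt K}\Big).\tag{3}$$

**Remark 1.** *The condition on the features is necessary. If only $f_k$ is nonzero, then by (2) the sign of $\langle f_k,\hat P_k-R_k\rangle$ is already an optimal decision. Sending it as $\pm A$ is lossless once $A^2\ge2\max_iE_i(\lambda)$.*

### 4.1. Decision Rule and Achievable Error Exponents

We first give a condition that each node can meet on its own. For $a,b\in\mathcal P_k$, define
$$\Delta_k^\lambda(a,b)\triangleq|\langle f_k^\lambda,a-b\rangle|-\kappa\big(\|a-R_k^\lambda\|_1^2+\|b-R_k^\lambda\|_1^2\big).$$

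**Proposition 1.** *Let $\delta\ge0$. Suppose that the maps $g_k:\mathcal P_k\to\mathbb R^d$ satisfy*
$$\tfrac12\|g_k(a)-g_k(b)\|^2\ge\Delta_k^\lambda(a,b)-\delta\tag{4}$$
*for all $k$, $a$, $b$, and $\lambda\in\Lambda$. Then the encoders $g_k(\hat P_k)$ have loss at most $K\delta$ on $\Lambda$. The center decides $\mathsf H_1$ exactly when $\sum_ku_k(Y_k)\ge0$, where*
$$u_k(y)\triangleq\inf_{a\in\mathcal P_k}\Big\{\lambda\langle f_k^\lambda,a-R_k^\lambda\rangle+\kappa\|a-R_k^\lambda\|_1^2+\tfrac12\|y-g_k(a)\|^2\Big\}.\tag{5}$$

**Proof.** See Appendix B. □

### 4.2. The Coding Strategy for Distributed Nodes

Each node computes the normalized statistic $s_k(a)\triangleq\langle f_k,a-R_k\rangle/w$. We have $|s_k(a)|\le\frac12\|a-R_k\|_1\le1$. Hence, with $s=s_k(a)$ and $t=s_k(b)$,
$$\Delta_k^\lambda(a,b)\le w|s-t|-\tfrac2K(s^2+t^2).\tag{6}$$

**Two dimensions.** Identify $\mathbb R^2$ with $\mathbb C$. Define $G(0)\triangleq2$ and, for $0<|s|\le1$,
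$$G(s)\triangleq2\operatorname{sgn}(s)+|s|^{1/3}\exp\big(\mathrm i|s|^{-1/3}\big).$$
The first term is the local decision. The second lies on the spiral whose radius is the reciprocal of its angle.

**Lemma 2.** *For distinct $s,t\in[-1,1]$,*
$$|G(s)-G(t)|^2\ge\min\Big\{\frac{|s-t|}6,\ \frac{(s-t)^2}{10(s^2+t^2)}\Big\}.$$

**Proof.** See Appendix C. □

Take $g_k=M\,G\circ s_k$ with $M^2=\max\{12w,3Kw^2\}$. Its amplitude is at most $3M$. If the first term in Lemma 2 is the smaller one, then $\frac12|g_k(a)-g_k(b)|^2\ge w|s-t|$. Otherwise, put $q=s^2+t^2$ and use
$$\frac{M^2(s-t)^2}{20q}+\frac{2q}K\ge\frac{2M|s-t|}{\sqrt{10K}}\ge w|s-t|.$$
In both cases, (6) gives (4) with $\delta=0$.

**One dimension.** Take the logarithmic compander $g_k=M\operatorname{arcsinh}(s_k/\eta)$, where now $M=w\sqrt K/2$ and $\eta=1/\sinh(A/M)$. Its amplitude is at most $A$. With $q=\eta^2+s^2+t^2$, the mean value theorem gives $|g_k(a)-g_k(b)|\ge M|s-t|/\sqrt q$. Since
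$$\frac{M^2(s-t)^2}{2q}+\frac{2q}K\ge w|s-t|,$$
condition (4) holds with $\delta=2\eta^2/K$. This proves the upper bound in (3).

### 4.3. The Converse Result

The next proposition replaces arbitrary encoders by fixed maps on the simplices. No continuity of these maps is asserted or needed.

**Proposition 2.** *Suppose that some encoders of dimension $d$ and amplitude $A$ have loss at most $\delta$ on $\Lambda$. Then there are maps $g_k:\mathcal P_k\to\mathbb R^d$ with $\|g_k\|\le A$ such that, for all $\lambda\in\Lambda$, $a,b\in\mathcal M$, and $\theta\in[0,1]$,*
$$\max\big\{D_0^*(a)-E_0(\lambda)+\theta^2S,\ \ D_1^*(b)-E_1(\lambda)+(1-\theta)^2S\big\}\ge-\delta,\tag{7}$$
*where $S\triangleq\frac12\sum_k\|g_k(a_k)-g_k(b_k)\|^2$.*

**Proof.** See Appendix D. □

The choice $a=b=R^\lambda$ shows that the loss is never negative. The spiral code therefore gives the first assertion of Theorem 1.

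For the lower bound in (3), let $d=1$ and $\delta>L_1(A,\{\lambda\})$, and suppose that $f_1,f_2\ne0$. Choose zero-sum vectors $e_k$ with $\langle f_k,e_k\rangle=1$ for $k=1,2$. For $0<s<t\le\eta$, with $\eta$ a small constant, put $\xi=s+\lambda(t-s)$ and
$$a=(R_1+se_1,\,R_2-\xi e_2,\,R_3,\dots),\qquad b=(R_1+te_1,\,R_2-\xi e_2,\,R_3,\dots).$$
By (1) and Taylor's theorem,
$$D_0^*(a)\le E_0-\lambda^2(t-s)+Ct^2,\qquad D_1^*(b)\le E_1-(1-\lambda)^2(t-s)+Ct^2.$$
Write $\gamma(s)=g_1(R_1+se_1)$. Then (7) with $\theta=\lambda$ gives
$$\tfrac12(\gamma(t)-\gamma(s))^2\ge(t-s)-C_1(t^2+\delta)\tag{8}$$
for a constant $C_1$.

Decrease $\eta$ so that $C_1\eta\le1/4$, and set $N=\lfloor\sqrt{\eta/(8C_1\delta)}\rfloor$. For $1\le i<l\le N$, apply (8) with $t=\eta/i$ and $s=\eta/l$. Its right side is at least $(\frac12-\frac14-\frac18)\eta/i^2$, so
$$|\gamma(\eta/i)-\gamma(\eta/l)|\ge\frac{\sqrt\eta}{2i}.$$
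The open intervals with centers $\gamma(\eta/i)$ and radii $\sqrt\eta/(4i)$ are therefore disjoint. Adding their lengths gives
$$\frac{\sqrt\eta}2\log(N+1)\le2A+\frac{\sqrt\eta}2.$$
Hence $\delta\ge\frac\eta{8C_1}\exp(-2-8A/\sqrt\eta)$, and Theorem 1 is proved.

**Remark 2** (Geometric interpretation)**.** *The regions $\{D_0^*\le E_0\}$ and $\{D_1^*\le E_1\}$ touch at one point and separate quadratically. A statistic at distance $s$ from its threshold must therefore be resolved to within about $s^2$. This produces levels $1/i$ whose signals need a clearance of order $1/i$. The volume required is of order $\sum_ii^{-d}$, which is finite exactly when $d\ge2$.*

## 5. Hypothesis Testing over an Interval of Operating Points

Now $\Lambda\subset(0,1)$ is an interval of positive length. Both the point of contact $R^\lambda$ and the feature $f^\lambda$ can vary with $\lambda$, so a node no longer has a single linear statistic to send.

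**Definition 3.** *The interval $\Lambda$ is regular if, for every node with $|\mathcal X_k|>2$, there is a constant $\beta\ge1$ such that*
$$\|f_k^\sigma-f_k^\tau\|_\infty\le\beta\|R_k^\sigma-R_k^\tau\|_1\qquad\text{for all }\sigma,\tau\in\Lambda.$$

**Lemma 3.** *For any hypotheses as in Section 2, there is a finite set such that every closed interval avoiding it is regular. The whole interval $(0,1)$ is regular if the alphabets are binary, or if the nodes are independent under both hypotheses.*

**Proof.** The endpoints $R_k^0$ and $R_k^1$ are the two marginals at node $k$, which differ. Some coordinate of $R_k^\lambda$ is thus a nonconstant analytic function, and its derivative has finitely many zeros in $[0,1]$. On a closed interval avoiding these zeros, $\|R_k^\sigma-R_k^\tau\|_1\ge c|\sigma-\tau|$, while $f_k^\lambda$ is Lipschitz in $\lambda$.

The binary case holds by definition. In the independent case, $D_i^*(a)=\sum_kD(a_k\|P_k^{(i)})$, so $f_k^\lambda$ is the centered log-likelihood ratio for every $\lambda$. □

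**Theorem 2.** *For every interval $\Lambda$ of positive length and all $A\ge1$,*
$$L_1(A,\Lambda)\ge cA^{-2},\qquad L_2(A,\Lambda)\ge e^{-CA}.\tag{9}$$
*If $\Lambda$ is regular, then for all sufficiently large $A$, type-based codes give*
$$L_1(A,\Lambda)\le CA^{-2},\qquad L_2(A,\Lambda)\le e^{-cA},\qquad L_3(A,\Lambda)=0.\tag{10}$$

### 5.1. General Geometric Structure

The information that a node must protect fits in a two-dimensional metric space, whatever the alphabet size. An $r$-net is a subset that contains a point within distance $r$ of every point of the space.

**Proposition 3.** *Let $\Lambda$ be regular, and fix $k$. There are a metric space $(W,\varrho)$ of diameter at most one and a map $a\mapsto\bar a$ from $\mathcal P_k$ to $W$ with the following properties. For every $j\ge0$, the space $W$ has a $2^{-j}$-net of size at most $C4^j$. For all $a,b\in\mathcal P_k$ and $\lambda\in\Lambda$,*
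$$\Delta_k^\lambda(a,b)\le C\varrho(\bar a,\bar b)^2.\tag{11}$$

**Proof.** See Appendix E. □

### 5.2. The Coding Strategy for Distributed Nodes

It remains to place $W$ in a small Euclidean ball without shrinking its distances.

**Lemma 4.** *Let $(W,\varrho)$ have diameter at most one, and let $N_j$ be finite $2^{-j}$-nets, with $|N_0|=1$. For all $d,J\ge1$, there is a map $\Phi:W\to\mathbb R^d$ such that*
$$\|\Phi(x)-\Phi(y)\|^2\ge\varrho(x,y)^2-4^{1-J},\qquad\|\Phi(x)\|\le C_d\sum_{j=0}^J2^{-j}|N_j|^{1/d}$$
*for all $x,y\in W$, where $C_d$ depends only on $d$.*

**Proof.** See Appendix F. □

Apply Lemma 4 to the space in Proposition 3, and set $g_k(a)=\sqrt{2C}\,\Phi(\bar a)$, with $C$ as in (11). Condition (4) then holds on all of $\Lambda$ with $\delta=O(4^{-J})$. The amplitude is
$$O\Big(\sum_{j=0}^J2^{j(2/d-1)}\Big)=\begin{cases}O(2^J),&d=1,\\O(J),&d=2,\\O(1),&d=3.\end{cases}$$
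For $d=1,2$, take the largest $J$ allowed by $A$. For $d=3$, take a pointwise cluster point of the uniformly bounded maps as $J\to\infty$, which satisfies (4) with $\delta=0$. Proposition 1 now gives (10).

### 5.3. The Converse Result

The converse in two dimensions rests on the following bound.

**Lemma 5.** *Let $N=25^J$. If points $x_1,\dots,x_N$ in a planar disc of radius $\rho$ satisfy $\|x_i-x_l\|^2\ge|i-l|$ for all $i,l$, then*
$$\rho\ge\sqrt N\,(J/2000-1).$$

**Proof.** See Appendix G. □

The order $\sqrt N\log N$ is sharp, by Lemma 4 applied to $[0,1]$ with the metric $\sqrt{|s-t|}$.

To prove (9), take $\delta>L_d(A,\Lambda)$ and an interior point $\lambda_0$ of $\Lambda$. By (1), some node has $\langle f_k^{\lambda_0},\dot R_k^{\lambda_0}\rangle>0$. Let $\sigma<\tau$ lie in a short closed interval $I\subset\Lambda$ around $\lambda_0$, and let $\lambda=(\sigma+\tau)/2$. Form $a$ and $b$ from $R^\lambda$ by replacing its $k$-th component with $R_k^\sigma$ and $R_k^\tau$, respectively. By (1) and Taylor's theorem, there is $c_0>0$ such that, uniformly on $I$,
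$$D_0^*(a)\le E_0(\lambda)-c_0(\tau-\sigma),\qquad D_1^*(b)\le E_1(\lambda)-c_0(\tau-\sigma).$$
Thus (7) with $\theta=1/2$ gives
$$\tfrac18\|g_k(R_k^\sigma)-g_k(R_k^\tau)\|^2\ge c_0(\tau-\sigma)-\delta.$$

Choose $N=\lfloor c_0|I|/(2\delta)\rfloor+1$ points $\sigma_i\in I$ with spacing $2\delta/c_0$. Then $N\delta\ge c_0|I|/2$, and the points $x_i=g_k(R_k^{\sigma_i})/\sqrt{8\delta}$ satisfy
$$\|x_i-x_l\|^2\ge|i-l|,\qquad\|x_i\|\le A/\sqrt{8\delta}.$$
For $d=1$, this forces $N-1\le2A/\sqrt{8\delta}$, so $\delta\ge cA^{-2}$.

For $d=2$, choose $J$ with $25^J\le N<25^{J+1}$, so that $25^J\delta\ge c$. Lemma 5 gives $J\le CA$, and hence $\delta\ge c\,25^{-CA}$. This proves (9) and completes the proof of Theorem 2.

## 6. Discussion

Theorem 1 explains the large amplitudes in the AWGN code of [1]. When two nodes contribute to the test, no one-dimensional code with bounded peaks can reach $E^*$, even if it uses the entire sample. Adding one quadrature component removes the need for unbounded peaks. The node still computes the same empirical mean, and the center still adds one score per node.

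Several points remain open. We have not determined the constants in Table 1 or the least amplitude at which the loss vanishes, and our converse uses strict positivity of the hypotheses. We also do not know whether three dimensions suffice on every irregular interval.

A finite dimension does always suffice on the whole curve. The space $W=\mathcal P_k$ with $\varrho=\sqrt{\|a-b\|_1/2}$ satisfies (11) and has $2^{-j}$-nets of size $O(4^{j(|\mathcal X_k|-1)})$. The argument of Section 5.2 then gives zero loss with $d=2\max_k|\mathcal X_k|-1$.

## 7. Conclusions

Gaussian noise changes the number of real dimensions that distributed testing requires. For a fixed test involving at least two nodes, the number rises from one over noiseless links to two over peak-limited AWGN links. For a regular interval of tests it is three, regardless of the alphabet sizes. Below these thresholds, type-based codes attain the optimal forms of decay listed in Table 1.

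## Appendix A. Proof of Lemma 1

Fix $i$. For zero-sum functions $f_k$, the distributions $Q_f\propto P^{(i)}\exp(\sum_kf_k(x_k))$ form a minimal regular exponential family. The map from $f$ to the marginals $R$ of $Q_f$ is therefore an analytic diffeomorphism onto the interior of $\mathcal M$, with positive definite Jacobian [17, Chapters 2–3]. If $Q$ has marginals $a$, then
$$D(Q\|P^{(i)})=D(Q_f\|P^{(i)})+\langle f,a-R\rangle+D(Q\|Q_f).$$
It follows that $D_i^*(R)=D(Q_f\|P^{(i)})$ is analytic, with gradient $f$ and positive definite Hessian. Pinsker's inequality gives $D(Q\|Q_f)\ge\frac12\|a_k-R_k\|_1^2$ for each $k$. Averaging over $k$ proves (2) at any interior point.

For $0<\lambda<1$, minimize $(1-\lambda)D(Q_0\|P^{(0)})+\lambda D(Q_1\|P^{(1)})$ over pairs with equal marginals. The minimizer exists by compactness and is unique by strict convexity. It has no zero entry, since otherwise mixing both distributions with a little of the uniform distribution would lower the objective. Its marginals are $R^\lambda$. For $\lambda\in\{0,1\}$, the tuple $R^\lambda$ consists of the marginals of $P^{(\lambda)}$.

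Stationarity gives the first two identities in (1), and the implicit function theorem gives analyticity. Differentiating the stationarity equation gives $H\dot R^\lambda=f^\lambda$, where $H=(1-\lambda)\nabla^2D_0^*+\lambda\nabla^2D_1^*$ is positive definite. Finally, $f^\lambda\ne0$, since otherwise both gradients would vanish at $R^\lambda$ and the hypotheses would have equal marginals. Thus $\langle f^\lambda,\dot R^\lambda\rangle>0$.

## Appendix B. Proof of Proposition 1

Define $v_k$ as in (5), with the coefficient $\lambda$ of the linear term replaced by $-(1-\lambda)$. For any vectors $y,p,q$,
$$(1-\lambda)\|y-p\|^2+\lambda\|y-q\|^2\ge\lambda(1-\lambda)\|p-q\|^2.$$
Both $\lambda$ and $1-\lambda$ are at least $\lambda(1-\lambda)$, so (4) gives
$$(1-\lambda)u_k(y)+\lambda v_k(y)\ge-\lambda(1-\lambda)\delta.$$
Whenever the center decides $\mathsf H_0$, we therefore have $\sum_kv_k(Y_k)\ge-K\delta$.

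Let $T_i=D_i^*(\hat P_1,\dots,\hat P_K)+\frac1{2n}\sum_k\|Z_k\|^2$. By (1) and (2),
$$T_0\ge E_0+\sum_ku_k(Y_k),\qquad T_1\ge E_1+\sum_kv_k(Y_k).$$
An error under $\mathsf H_i$ thus implies $T_i\ge E_i-K\delta$.

Under $\mathsf H_i$, each joint type $Q$ has probability at most $e^{-nD(Q\|P^{(i)})}$. Together with the Gaussian moment generating function, this gives
$$\mathbb E\big[e^{(n-1)T_i}\big]\le(n+1)^{|\mathcal X|}n^{Kd/2}.$$
Markov's inequality completes the proof.

## Appendix C. Proof of Lemma 2

Count zero as positive. If the signs of $s$ and $t$ differ, then $|G(s)-G(t)|\ge2$ and the claim holds. Otherwise, we may write $|s|=x^3$ and $|t|=y^3$ with $0\le y<x\le1$. Then $|s-t|\le3x^2(x-y)$.

If $x-y\ge x^2/2$, the difference of the radii gives
$$|G(s)-G(t)|^2\ge(x-y)^2\ge|s-t|/6.$$

If $x-y<x^2/2$, then $y>x/2$, and the phase difference $\vartheta=(x-y)/(xy)$ is less than one. Hence
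$$|G(s)-G(t)|^2\ge4xy\sin^2(\vartheta/2)\ge0.9\,xy\,\vartheta^2\ge\frac{0.9(x-y)^2}{x^2}\ge\frac{(s-t)^2}{10s^2}.$$

## Appendix D. Proof of Proposition 2

Cover the ball of radius $A$ by $O(n^{d/2})$ balls of radius $n^{-1/2}$ centered in it. For each $a_k\in\mathcal P_k$, one of these balls has a preimage $\mathcal A_k$ under $\varphi_{k,n}$ whose $a_k^{\otimes n}$-probability is $\Omega(n^{-d/2})$. Let $g_{k,n}(a_k)$ be its center. By Tychonoff's theorem, the sequence $(g_{1,n},\dots,g_{K,n})$ has a pointwise cluster point $g$.

We claim that, for every $a\in\mathcal M$ and $i=0,1$,
$$(P^{(i)})^{\otimes n}\Big(\prod_k\mathcal A_k\Big)\ge e^{-nD_i^*(a)-o(n)}.\tag{A1}$$
Let $\mathcal A_k^+$ be the Hamming neighborhood of $\mathcal A_k$ of radius $l=\lceil n^{2/3}\rceil$. By the blowing-up lemma [18], if a set has product probability at least inverse-polynomial in $n$, then this neighborhood has probability tending to one.

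Let $Q$ attain $D_i^*(a)$. The union bound gives $Q^{\otimes n}(\prod_k\mathcal A_k^+)\to1$. By the data-processing inequality, (A1) holds with $\mathcal A_k^+$ in place of $\mathcal A_k$. Each element of $\prod_k\mathcal A_k^+$ differs from an element of $\prod_k\mathcal A_k$ in at most $Kl$ positions. The probabilities of the two sets thus differ by a factor of at most $(n|\mathcal X|/\min P^{(i)})^{Kl}=e^{o(n)}$, which proves (A1).

Now fix $\lambda,a,b,\theta$. Pass to a subsequence along which $g_{k,n}(a_k)\to g_k(a_k)$ and $g_{k,n}(b_k)\to g_k(b_k)$ for all $k$. Consider the ball of radius $n^{-1/2}$ in $\mathbb R^{Kd}$ around $(1-\theta)g(a)+\theta g(b)$. By (A1), the densities of the received signal on this ball under $\mathsf H_0$ and $\mathsf H_1$ are at least
$$e^{-n[D_0^*(a)+\theta^2S]-o(n)}\qquad\text{and}\qquad e^{-n[D_1^*(b)+(1-\theta)^2S]-o(n)},$$
respectively. The ball has volume $e^{-o(n)}$, and any decision rule makes the same decision on at least half of it. Along a further subsequence, one of the two error probabilities is therefore at least the corresponding expression. This gives (7).

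## Appendix E. Proof of Proposition 3

We omit the index $k$ and write $|\cdot|$ for the $\ell_1$ norm. For a binary alphabet, take $W=\mathcal P$, $\bar a=a$, and $\varrho(a,b)=\sqrt{|a-b|/2}$.

Otherwise, replace $\Lambda$ by its closure in $[0,1]$. The set $\Gamma=\{R^\lambda:\lambda\in\Lambda\}$ is a compact curve of finite length. By regularity and McShane's extension theorem, applied to each coordinate, there is a map $F$ on $\mathcal P$ with $F(R^\lambda)=f^\lambda$ and $\|F(a)-F(b)\|_\infty\le\beta|a-b|$.

**The metric.** In analogy with the gauge on the Heisenberg group, define
$$\omega(a,b)=\tfrac12\langle F(a)+F(b),a-b\rangle,\qquad\varrho(a,b)=\max\big\{\sqrt{|\omega(a,b)|},\ \sqrt\beta\,|a-b|\big\}.$$
For $a,b,e\in\mathcal P$,
$$\omega(a,b)+\omega(b,e)-\omega(a,e)=\tfrac12\langle F(b)-F(e),a-b\rangle+\tfrac12\langle F(b)-F(a),b-e\rangle.$$
The right side has absolute value at most $\varrho(a,b)\varrho(b,e)$. Thus $|\omega(a,e)|\le(\varrho(a,b)+\varrho(b,e))^2$, and $\varrho$ is a metric. Also, for $\lambda\in\Lambda$,
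$$|\omega(a,b)-\langle f^\lambda,a-b\rangle|\le\tfrac\beta2\big(|a-R^\lambda|+|b-R^\lambda|\big)|a-b|.\tag{A2}$$

**The nets.** Set $C_1=1+\beta/(4\kappa)$, $\epsilon^2=\kappa/(8C_1)$, and $\eta=\epsilon^2/(4\beta)$. For $r=2^{-j}$, let $U_j\subset\mathcal P$ consist of the points within $\ell_1$ distance $2r$ of $\Gamma$. Then $U_0=\mathcal P$.

Cover $U_j$ by $O(1/r)$ balls of $\ell_1$ radius $3r$ centered at points $R^\lambda$. Cut each ball into $O(1)$ pieces of $\ell_1$ diameter at most $\eta r$. Cut each piece into $O(1/r)$ slabs on which $\langle f^\lambda,\cdot\rangle$ varies by at most $\eta r^2$. By (A2), any two points of a slab have $|\omega|\le(1+3\beta)\eta r^2$, so the slab has $\varrho$-diameter at most $\epsilon r$. Hence $U_j$ has an $\epsilon2^{-j}$-net $V_j$ in $\varrho$ of size $O(4^j)$.

Let $W=\Gamma\cup\bigcup_jV_j$. The set $V_0\cup\dots\cup V_j$ has size $O(4^j)$. It is a $2^{-j}$-net of $W$, because the rest of $W$ lies in $U_j$.

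**The rounding.** Put $\bar a=a$ on $\Gamma$. For $a\in U_j\setminus U_{j+1}$, let $\bar a$ be a $\varrho$-nearest point of $V_j$. In both cases, $\varrho(a,\bar a)\le\epsilon|a-R^\lambda|$ for every $\lambda\in\Lambda$.

With $\alpha=|a-R^\lambda|+|b-R^\lambda|$, we get $\varrho(a,b)\le\varrho(\bar a,\bar b)+\epsilon\alpha$. By (A2),
$$\begin{aligned}|\langle f^\lambda,a-b\rangle|&\le\varrho(a,b)^2+\tfrac{\sqrt\beta}2\,\alpha\,\varrho(a,b)\\&\le C_1\varrho(a,b)^2+\tfrac\kappa4\alpha^2\\&\le2C_1\varrho(\bar a,\bar b)^2+\tfrac\kappa2\alpha^2.\end{aligned}$$
Since $\alpha^2/2\le|a-R^\lambda|^2+|b-R^\lambda|^2$, this is (11). Finally, divide $\varrho$ by a constant so that the diameter is at most one.

## Appendix F. Proof of Lemma 4

**An ordering of the lattice.** Let $z:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}^d$ be the Morton order, which deals the binary digits of an integer cyclically to the $d$ coordinates. It maps each aligned block of $2^{dl}$ integers onto a cube of side $2^l$.

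Let $I$ be a finite interval of integers and $s\ge1$ an integer. The number of points of $z(I)$ within $\ell_\infty$ distance $s$ of a lattice point outside $z(I)$ is at most
$$C_d\,s\,|I|^{1-1/d}.\tag{A3}$$
This is immediate for $d=1$. For $d\ge2$, split $I$ into maximal aligned blocks. There are at most $2^{d+1}$ blocks of each length $2^{dl}\le|I|$, and each contributes at most $2ds\,2^{l(d-1)}$ points. Summing over $l$ gives (A3).

**Greedy placement.** Form a tree with levels $N_0,\dots,N_J$ by giving each point of $N_{j+1}$ a parent in $N_j$ within distance $2^{-j}$. Call the points of $N_J$ leaves. Number them so that the leaves below any vertex are consecutive. For leaves $p\ne q$, let $j(p,q)\ge1$ be the first level at which their ancestors differ.

Put $t_0=-1$. For $p=1,\dots,|N_J|$, let $t_p$ be the least integer above $t_{p-1}$ such that
$$\|z(t_p)-z(t_q)\|_\infty>2^{J-j(p,q)}\qquad\text{for all }q<p.$$
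Let $T=t_{|N_J|}+1$. For a vertex $v$, let $I_v$ be the union of the integer intervals $(t_{p-1},t_p]$ over the leaves $p$ below $v$. At each level, the sets $I_v$ are intervals that partition $\{0,\dots,T-1\}$.

Consider a skipped integer $t\in(t_{p-1},t_p)$. There is $q<p$ such that $z(t)$ is within $2^{J-j}$ of $z(t_q)$, where $j=j(p,q)$. If $v$ is the ancestor of $p$ at level $j$, then $t\in I_v$ and $t_q\notin I_v$. So $t$ is counted by (A3) for $I_v$. By Hölder's inequality,
$$T\le|N_J|+C_d\sum_{j=1}^J2^{J-j}|N_j|^{1/d}\,T^{1-1/d}.$$
Since $|N_J|\le|N_J|^{1/d}T^{1-1/d}$, we obtain
$$T^{1/d}\le(C_d+1)\,2^J\sum_{j=0}^J2^{-j}|N_j|^{1/d}.\tag{A4}$$

**The map.** For $x\in W$, choose a leaf $p$ within distance $2^{-J}$, and set $\Phi(x)=2^{3-J}z(t_p)$. All coordinates of $z(t_p)$ are at most $2T^{1/d}$, so (A4) gives the norm bound.

The ancestor of $p$ at level $j$ is within $2^{1-j}$ of $x$. If $x$ and $y$ have different leaves $p$ and $q$, their common ancestor at level $j(p,q)-1$ shows that
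$$\varrho(x,y)\le2^{3-j(p,q)}\le\|\Phi(x)-\Phi(y)\|.$$
If they have the same leaf, then $\varrho(x,y)^2\le4^{1-J}$. This proves the distance bound.

## Appendix G. Proof of Lemma 5

For $y\in\mathbb R^2$, let $h(y)=\min_i\|y-x_i\|$, and let $\phi(y)$ be the least index attaining the minimum. For $0\le j\le J$, split the indices into consecutive blocks of length $25^j$. For a block $B$ of level $j$, with $r=5^j$, define
$$m(B)=\int_{\{\phi\in B\}}\Big(1-\frac{h(y)}r\Big)_+dy,\qquad\nu_j=\min_B\frac{m(B)}{r^2}.$$
The points are at least one apart, so $\phi=i$ on the open disc of radius $1/2$ around $x_i$. Hence $\nu_0\ge\pi/8>1/4$. We show that
$$\nu_{j+1}\ge\nu_j+\sqrt{\nu_j}/400.\tag{A5}$$

Let $B'$ be a block of level $j+1$, and let $B$ be the middle one of its 25 sub-blocks. Define
$$u(y)=\min_i\big\{\operatorname{dist}(i,B)+3\|y-x_i\|^2\big\},\qquad\psi=(4r^2-u)_+.$$
The function $\psi$ is Lipschitz with compact support.

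Let $i$ attain $u(y)$, and put $e=\|y-x_i\|\ge h$. Comparison with the index $\phi(y)$ gives
$$3(e^2-h^2)\le|i-\phi(y)|\le\|x_i-x_{\phi(y)}\|^2\le(e+h)^2.$$
Thus $e\le2h$, and $\|\nabla u\|\le12h$ almost everywhere.

Where $\psi>0$, we have $h\le e<2r$ and
$$\operatorname{dist}(\phi(y),B)\le\operatorname{dist}(i,B)+4e^2\le\tfrac43u(y)<6r^2.$$
The block $B'$ extends $12r^2$ indices on each side of $B$. Therefore $\psi$ vanishes outside $\Omega=\{\phi\in B',\ h<2r\}$.

On the other hand, $\psi\ge r^2$ on $\{\phi\in B,\ h<r\}$, a set of area at least $m(B)\ge r^2\nu_j$. The planar Sobolev inequality $\|\psi\|_{L^2}\le(2\sqrt\pi)^{-1}\|\nabla\psi\|_{L^1}$ [19] now gives
$$r^3\sqrt{\nu_j}\le4\int_\Omega h\,dy.$$

The difference $(1-h/(5r))_+-(1-h/r)_+$ is nonnegative everywhere, and it is at least $h/(4r)$ when $h<2r$. Comparing $m(B')$ with the sum over its sub-blocks, we get
$$m(B')\ge25r^2\nu_j+\frac1{4r}\int_\Omega h\,dy\ge25r^2\nu_j+\frac{r^2\sqrt{\nu_j}}{16}.$$
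Dividing by $25r^2$ proves (A5).

Since $\sqrt{\nu_j}\ge1/2$, inequality (A5) implies $\sqrt{\nu_{j+1}}\ge\sqrt{\nu_j}+1/1000$. Hence $\sqrt{\nu_J}\ge J/1000$. At level $J$, the integrand is at most one and is supported in a disc of radius $\rho+\sqrt N$. Therefore
$$N(J/1000)^2\le\pi(\rho+\sqrt N)^2,$$
and the lemma follows from $\sqrt\pi<2$.
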